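\documentclass[a4paper,11pt]{article}
\usepackage[textheight=236mm,textwidth=156mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\hsb}{hsb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\|#1\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\Pst}{P_\mathrm{st}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limitations of the Hyperplane Separation Bound\\ by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brugger showed that the hyperplane separation bound is $O(|E|)$ for the canonical slack matrix of the spanning tree polytope of a connected graph $(V,E)$. We give a short proof of this theorem, with the explicit bound $3|E|$. It rests on one double count and uses neither an extended formulation nor linear programming duality. The same count shows that for the complete graph on $n$ vertices the bound is only $O(n\log n)$, and that it is $O(n^2)$ after the rows have been normalized. Both orders are tight.
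\end{abstract}

\section{Introduction}\label{sec:intro}

A polytope $P$ with many facets may be an affine image of a polytope with few. The least number of facets that suffices is the \emph{extension complexity} $\xc(P)$. Since the work of Yannakakis~\cite{Yan}, lower bounds on $\xc(P)$ have mostly been derived from a slack matrix of $P$. One of them is the \emph{hyperplane separation bound} $\hsb$, which Rothvo{\ss}~\cite{Rot} attributes to Fiorini and uses to prove that the matching polytope has exponential extension complexity.

The \emph{spanning tree polytope} $\Pst(G)$ of a connected graph $G=(V,E)$ has as its vertices the incidence vectors of the spanning trees of $G$. Martin~\cite{Mar} shows that its extension complexity is $O(|V|\,|E|)$. For the complete graph $K_n$, the dimension gives a lower bound of $\Omega(n^2)$, which was only recently improved by Pelleriti and Pokutta~\cite{PP}. Several results explain the difficulty. Khoshkhah and Theis~\cite{KT} prove that rectangle coverings cannot give more than $O(n^2\log n)$, and the same holds for the self-scaled bound of Fawzi and Parrilo~\cite{FP}, see~\cite{PP}. Our subject is the main theorem of Brugger~\cite{Bru}: the slack matrix $S_G$ of Edmonds' description of $\Pst(G)$ satisfies $\hsb(S_G)=O(|E|)$.

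The proof in~\cite{Bru} passes to a dual linear program, removes the nonnegativity constraints with a lemma on submatrices, and finds a large entry of $S_G$ by two-colouring a tree. Its main step is quoted from Conforti et al.~\cite{CCZ}, who obtain a factorization of the slack matrix into 0/1 matrices from Martin's extended formulation. We keep Brugger's plan of comparing a decomposition of $S_G$ with a large entry, and we keep the two-colouring. The simplification comes from dropping the requirement that the factors be 0/1. A suitable fractional decomposition is then the difference of two evident counts, and it can be inserted directly into the definition of $\hsb$. The whole argument consists of Lemma~\ref{lem:main} and the proof of Theorem~\ref{thm:tree}, and it quotes no other result.

The closest earlier count is in a communication protocol of Faenza et al.~\cite[Section~5.2]{FFGT} that reinterprets Martin's formulation. For a vertex set $U$ and a tree $T$, they choose a root in $U$, orient $T$ towards it, and match the components of $T[U]$ that miss the root with the arcs that leave $U$. Our identity is the average of theirs over all roots, so we do not claim it as a new combinatorial fact. The average, however, can be verified without choosing a root or considering components. Inserting the protocol into Brugger's proof would also give a short argument, and compared with that combination our saving in length is modest.

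Averaging has a second benefit, since it introduces weights $1/|U|$ that lead to a sharper theorem. In Section~\ref{sec:tree} we deduce that $\hsb(S_G)=O(|V|\log|V|)$. We also show that normalizing the rows of $S_{K_n}$ gives a bound of order $n^2$, which answers a question from~\cite{Bru} for complete graphs. To our knowledge these two statements are new. The proof of Brugger's theorem does not depend on them.

The other two theorems of~\cite{Bru} follow from Lemma~\ref{lem:main} as well. Section~\ref{sec:scale} gives a shorter proof of the one on diagonal scalings. Section~\ref{sec:zono} treats graphic zonotopes, where we essentially retain the original argument.

\section{Slack matrices and sums of rank-one matrices}\label{sec:prelim}

Given a linear description of a polytope $P$, the associated \emph{slack matrix} has a row for each inequality $c^\top x\le\beta$, a column for each vertex $x$, and entries $\beta-c^\top x$. We write $\norm{M}$ for the largest absolute value of an entry of a matrix $M$, and $\ip{M}{X}=\sum_{i,j}M_{ij}X_{ij}$. The symbol $\ind{\cdot}$ is $1$ if the enclosed condition holds and $0$ otherwise.

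Call a real matrix $X$ \emph{feasible} if $a^\top Xb\le1$ for all 0/1 vectors $a$ and $b$. For a nonnegative matrix $S$, put
\[
  \nu(S):=\sup\{\ip{S}{X} : X\text{ feasible}\},
  \qquad\text{and}\qquad
  \hsb(S):=\frac{\nu(S)}{\norm{S}}\quad\text{if }S\ne0 .
\]
This is the hyperplane separation bound in the form of~\cite[equation~(3)]{Bru}. If $S$ is a slack matrix of $P$, then $\hsb(S)\le\xc(P)$. The proof of this inequality in~\cite{Rot} contains the following observation.

\begin{lemma}\label{lem:main}
If $S=\sum_i M_i$ for nonnegative matrices $M_i$ of rank at most one, then $\nu(S)\le\sum_i\norm{M_i}$.
\end{lemma}

\begin{proof}
Let $X$ be feasible, and write $M_i=\norm{M_i}\,ab^\top$ with all entries of $a$ and $b$ in $[0,1]$. The function $a^\top Xb$ is linear in $a$ and in $b$, so over all such vectors it is maximized by 0/1 vectors. Hence $\ip{M_i}{X}\le\norm{M_i}$. Now sum over $i$.
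\end{proof}

\section{Diagonal scalings}\label{sec:scale}

Rescaling the rows and columns of a matrix can change its hyperplane separation bound. The following estimate of the change is \cite[Theorem~1]{Bru}, stated in terms of $\nu$. It is not needed for Theorem~\ref{thm:tree}.

\begin{theorem}\label{thm:scale}
Let $S$ be nonnegative, and let $D_1,D_2$ be diagonal matrices with positive diagonals. Then
\[
  \frac{\nu(S)}{\norm{D_1^{-1}}\norm{D_2^{-1}}}
  \le\nu(D_1SD_2)\le\norm{D_1}\norm{D_2}\,\nu(S).
\]
\end{theorem}

\begin{proof}
Let $X$ be feasible and $c:=\norm{D_1}\norm{D_2}$. For 0/1 vectors $a,b$, Lemma~\ref{lem:main} gives $a^\top D_1XD_2b=\ip{D_1ab^\top D_2}{X}\le c$. So $c^{-1}D_1XD_2$ is feasible, and $\ip{D_1SD_2}{X}=\ip{S}{D_1XD_2}\le c\,\nu(S)$. This is the upper bound. Applying it to the inverse scaling gives the lower bound.
\end{proof}

\section{Limitations of the bound}\label{sec:limits}

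\subsection{Spanning tree polytopes}\label{sec:tree}

Let $G=(V,E)$ be a connected graph with $n\ge2$ vertices and $m$ edges, and let $E(U)$ denote the set of edges inside $U\subseteq V$. Edmonds~\cite{Edm} describes $\Pst(G)$ by the equation $x(E)=n-1$ and the inequalities $x_e\ge0$ for $e\in E$ and $x(E(U))\le|U|-1$ for $\emptyset\ne U\subseteq V$. The slack matrix $S_G$ therefore has a column for each spanning tree $T$, and it has \emph{edge rows} and \emph{set rows} with entries
\[
  S_G(e,T)=\ind{e\in T},\qquad S_G(U,T)=|U|-1-|T\cap E(U)| .
\]
A matrix defined on only some of these rows is understood to be zero on the others. We now prove \cite[Theorem~2]{Bru}, with an explicit constant.

\begin{theorem}\label{thm:tree}
Every connected graph $G$ with at least two vertices satisfies $\hsb(S_G)\le3|E|$.
\end{theorem}

\begin{proof}
For a spanning tree $T$, let $T_{vw}$ be the set of vertices $r\ne v$ such that the path in $T$ from $v$ to $r$ begins with the edge $vw$. For fixed $v$, the sets $T_{vw}$ partition $V\setminus\{v\}$. If $vw\in T$, then $T_{vw}$ and $T_{wv}$ partition $V$, and otherwise both are empty. Counting the elements of $U$ in these partitions gives
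\[
  \sum_{v\in U,\;w\in V}|U\cap T_{vw}|=|U|\,(|U|-1),
  \qquad
  \sum_{v\in U,\;w\in U}|U\cap T_{vw}|=|U|\,|T\cap E(U)| .
\]
Subtract and divide by $|U|$:
\begin{equation}\label{eq:count}
  S_G(U,T)=\sum_{v,w,r\in V}\frac{\ind{v,r\in U,\ w\notin U}}{|U|}\cdot\ind{r\in T_{vw}} .
\end{equation}
Each summand is a function of $U$ times a function of $T$, that is, a matrix of rank at most one. It is zero unless $vw\in E$ and $r\notin\{v,w\}$, which leaves at most $2m(n-2)$ summands. Their entries are at most $\frac12$, because $v,r\in U$ forces $|U|\ge2$. Each edge row is one further matrix of rank at most one, with entries at most $1$. By Lemma~\ref{lem:main},
\[
  \nu(S_G)\le m(n-2)+m=m(n-1).
\]
Finally, take a spanning tree $T$, its two colour classes $U_1,U_2$, and an edge $e\in T$. Then
\begin{equation}\label{eq:norm}
  n-1=S_G(U_1,T)+S_G(U_2,T)+S_G(e,T)\le3\norm{S_G},
\end{equation}
and so $\nu(S_G)\le3m\norm{S_G}$.
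\end{proof}

This completes the proof of Brugger's theorem. The rest of this subsection goes beyond it by using the weights $1/|U|$ in \eqref{eq:count} in full.

Let $S'_{K_n}$ be obtained from $S_{K_n}$ by dividing each nonzero row by its largest entry. The nonzero set rows are those with $2\le|U|\le n-1$. The largest entry of such a row is $|U|-1$, attained by a star with centre outside $U$. The edge rows do not change, and every column of $S'_{K_n}$ has largest entry~$1$.

\begin{theorem}\label{thm:sharp}
Let $n\ge3$.
\begin{itemize}
\item[(i)] If $G$ is a simple connected graph with $n$ vertices and $m$ edges, then
\[
  \hsb(S_G)\le3n\Bigl(\ln\frac{2m}{n}+\frac32\Bigr).
\]
\item[(ii)] $\binom{n-1}{2}\le\hsb(S'_{K_n})\le3\binom n2$.
\end{itemize}
\end{theorem}

The proof tests whether $U$ avoids a whole set of vertices instead of the single vertex $w$. This idea is used by Khoshkhah and Theis~\cite{KT} to cover the support of $S_{K_n}$, and rectangles of the same kind appear in~\cite{PP}. With random sets, \eqref{eq:count} lets us recover the exact entries.

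\begin{proof}
Let $0<p<1$. For distinct $v,r\in V$, let $W$ contain each vertex of $V\setminus\{v,r\}$ independently with probability $p$, and define a random 0/1 matrix of rank at most one by
\[
  R_{vr}(U,T):=\ind{v,r\in U,\ U\cap W=\emptyset}\cdot\ind{r\in T_{vw}\text{ for some }w\in W}.
\]
Let $M_p:=\sum_{v\ne r}\mathbb{E}\,R_{vr}$. Both $M_p$ and $S_G$ vanish in the rows with $|U|=1$, so consider a row with $k:=|U|\ge2$. Suppose that $v,r\in U$, and let $w$ be the unique vertex with $r\in T_{vw}$. Then $\mathbb{E}\,R_{vr}(U,T)$ equals $p(1-p)^{k-2}$ if $w\notin U$, and $0$ otherwise. By \eqref{eq:count},
\begin{equation}\label{eq:Mp}
  M_p(U,T)=k\,p\,(1-p)^{k-2}\,S_G(U,T).
\end{equation}
Moreover, $R_{vr}=0$ unless $W$ contains one of the $d(v)$ neighbours of $v$ in $G$. Every feasible $X$ therefore satisfies
\begin{equation}\label{eq:MpX}
  \ip{M_p}{X}\le(n-1)\sum_{v\in V}\bigl(1-(1-p)^{d(v)}\bigr).
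\end{equation}

(i) By \eqref{eq:Mp}, the matrix $M:=\int_0^1p^{-1}M_p\,dp$ has entries $\frac{k}{k-1}S_G(U,T)$. Since
\[
  \int_0^1\frac{1-(1-p)^d}{p}\,dp=\sum_{j=1}^d\frac1j\le1+\ln d,
\]
inequality \eqref{eq:MpX} and the concavity of the logarithm give $\nu(M)\le(n-1)\,n\,(1+\ln(2m/n))$. By Theorem~\ref{thm:scale}, multiplying the rows by $\frac{k-1}{k}$ does not increase $\nu$. As $\nu$ is subadditive, restoring the edge rows adds at most $m\le n(n-1)/2$. Thus $\nu(S_G)\le(n-1)\,n\,(\frac32+\ln(2m/n))$, and \eqref{eq:norm} gives the claim.

(ii) Let $G=K_n$. Since $\int_0^1p(1-p)^{k-2}\,dp=\frac1{k(k-1)}$, the matrix $\int_0^1M_p\,dp$ consists of the set rows of $S'_{K_n}$. By \eqref{eq:MpX}, its inner product with a feasible $X$ is at most $n(n-1)$. The edge rows add at most $\binom n2$, and $\norm{S'_{K_n}}=1$. This proves the upper bound.

For the lower bound, let $V=\{1,\dots,n\}$. To each edge $ij$ with $2\le i<j$, assign the tree obtained from the star centred at $1$ by replacing $1j$ with $ij$. These edges and trees index an identity submatrix of order $\binom{n-1}2$. Let $X$ be $1$ on its diagonal, $-1$ on its other entries, and $0$ elsewhere. If $a,b$ are 0/1 vectors and $ab^\top$ covers $t$ of the diagonal entries, then $a^\top Xb\le t-t(t-1)\le1$. So $X$ is feasible, and $\ip{S'_{K_n}}{X}=\binom{n-1}2$.
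\end{proof}

For complete graphs, part (i) is also tight. Here we rely on Pelleriti and Pokutta~\cite[Section~3 and Theorem~4.1]{PP}. For $n\ge2^{20}$, they construct a nonnegative weighting $\mu$ of the positive entries in the set rows of $S_{K_n}$. Its total mass is $L=\binom n2(\lfloor\frac14\log_2n\rfloor-3)$, and every submatrix without a zero entry has mass less than $25$. Let $X$ equal $\mu/25$ on the positive entries of $S_{K_n}$ and $-L$ on its zeros. Then $X$ is feasible, and $\ip{S_{K_n}}{X}\ge L/25$ because $S_{K_n}$ is integral. Since $\norm{S_{K_n}}=n-2$, we obtain
\[
  \hsb(S_{K_n})=\Theta(n\log n).
\]

\subsection{Graphic zonotopes}\label{sec:zono}

Let $A=(a_{ij})$ be a symmetric nonnegative $n\times n$ matrix that is not diagonal, and let $u^1,\dots,u^n$ be the unit vectors of $\R^n$. The \emph{graphic zonotope} of $A$ is the Minkowski sum
\[
  Z(A):=\sum_ja_{jj}u^j+\sum_{i<j}a_{ij}\,\mathrm{conv}\{u^i,u^j\}.
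\]
Up to a rescaling of the coordinates, this class contains the completion time polytopes. Within its affine hull, $Z(A)$ is described by the inequalities $x(U)\ge\sum_{i,j\in U,\,i\le j}a_{ij}$ for $\emptyset\ne U\subsetneq\{1,\dots,n\}$, see~\cite{Bru}. Let $M_A$ be the slack matrix of this description. For completeness we include \cite[Theorem~3]{Bru}. The proof is Brugger's, except that it avoids parametrizing the vertices by permutations.

\begin{theorem}\label{thm:zono}
$\hsb(M_A)\le4$.
\end{theorem}

\begin{proof}
Every vertex $x$ of $Z(A)$ arises by selecting one end $h_x(ij)\in\{i,j\}$ of each unordered pair $ij$. In the slack of $x$ in row $U$, the diagonal terms and the pairs inside $U$ cancel, which leaves
\[
  M_A(U,x)=\sum_{i\ne j}a_{ij}\,\ind{i\notin U,\ j\in U}\cdot\ind{h_x(ij)=j}.
\]
Lemma~\ref{lem:main} gives $\nu(M_A)\le\alpha:=\sum_{i\ne j}a_{ij}$. The average of $\sum_{i\notin U,\,j\in U}a_{ij}$ over all subsets $U$ is $\alpha/4>0$, so some nonempty proper subset $U$ attains at least this value. Selecting an end in $U$ whenever possible gives a point of $Z(A)$ with slack at least $\alpha/4$ for this $U$. The slack is an affine function and is maximized at a vertex, so $\norm{M_A}\ge\alpha/4$.
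\end{proof}

\section{Concluding remarks}

To bound $\hsb$ from above, one needs a decomposition into rank-one matrices whose largest entries have a small sum. The terms need not be integral, and their number is irrelevant. The first freedom gives the double count behind Theorem~\ref{thm:tree}, and the second gives Theorem~\ref{thm:sharp}.

For complete graphs, normalizing the rows raises the bound from $\Theta(n\log n)$ to $\Theta(n^2)$, which is still only the order of the dimension. In other graphs, the largest entry of row $U$ can be much smaller than $|U|-1$, and the proof of Theorem~\ref{thm:sharp}(ii) does not apply. We do not know whether the row-normalized slack matrix has hyperplane separation bound $O(|E|)$ for every connected graph. Nor do we address the corresponding question of~\cite{Bru} for graphic zonotopes.

\end{document}
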